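\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title[Cardinality-First Scheduling Is Not Throughput Optimal]{Cardinality-First Scheduling Is Not Throughput Optimal: Instability under I.I.D.\ Arrivals Correlated across Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cardinality-first scheduler for an input-queued switch serves a matching of maximum size, and breaks ties by the total weight $\sum\varphi(Q_{ij})$ of the served queues. With $\varphi(q)=q$ this is the unit-cost form of the benchmark heuristic of the BAR-SOT method. With $\varphi=\log$ it is the algorithm MWM-$0^+$ of Shah and Wischik. We prove that these schedulers are not throughput optimal when arrivals to different queues may be correlated within a slot. We construct one switch and one arrival law, i.i.d.\ over time and with every port load below one, that destabilizes the scheduler for every strictly increasing $\varphi$ and every rule for the remaining ties. The backlog tends to infinity almost surely, and grows linearly with positive probability. The switch is very large, its load is very close to one, and the case of arrivals independent across queues is not settled. The proof uses augmenting paths to make the scheduler test whether a queue is empty, and arranges these tests into an expanding oscillation. In contrast, the softened rule that BAR-SOT uses as its reference control is stable at all finite parameter values. On our switch its stationary backlog diverges as the softening is removed.
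\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

A switch scheduler has two natural aims: to clear as many cells as possible, and to serve the longest queues. MaxWeight pursues the second and is throughput optimal, meaning that it is stable whenever every port has load below one. It may, however, clear fewer cells than it could. A natural repair is to insist on a matching of maximum cardinality and use the queue lengths to choose among such matchings. We call the result a \emph{cardinality-first} scheduler.

This repair has been proposed in at least two forms. \citet{shahwischik2006} proposed logarithmic weights, under the name MWM-$0^+$, and conjectured that the algorithm is optimal. Algorithm~2 of \citet{lu2025} uses the cost-weighted backlog. The latter plays two roles in the BAR-SOT method of \citet{barsot}. It is the benchmark against which their learned schedules are measured, and a softened version is the reference control on which they rely for stability. They observe stability of both in simulation, but do not prove it.

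There is reason to expect throughput optimality. The classical counterexamples for maximum-size matching starve a fixed queue, and breaking ties by length prevents this. A cardinality-first scheduler covers every port that all maximum-weight matchings cover. For power weights, it follows that the backlog cannot diverge along a straight line (Proposition~\ref{prop:line}).

We show that the expectation is false. Theorem~\ref{thm:main} gives a single switch, with admissible arrivals that are i.i.d.\ over time and correlated across queues, that is unstable for \emph{every} strictly increasing weight function. No queue is starved. Three families of queues fill and drain in turn, and each peak is about ten percent higher than the one before. The arrivals have no memory, so the scheduler itself generates this oscillation.

Section~\ref{sec:model} states the result and explains the mechanism. Section~\ref{sec:switch} constructs the switch, Section~\ref{sec:tests} analyzes its scheduling decisions, and Section~\ref{sec:cycle} proves the theorem. Section~\ref{sec:soft} treats the softened rule, and Section~\ref{sec:end} discusses what remains open.

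\subsection{Literature Survey}\mbox{}

\paragraph{MaxWeight and its relatives.}
Throughput optimality of MaxWeight is due to \citet{tassiulas1992} and, for the switch, \citet{mckeown1999}. It does not require independence across queues: \citet{daiprabhakar2000} prove rate stability for all admissible arrivals that obey a strong law of large numbers. \citet{shahwischik2006,shahwischik2012} studied the weights $q^\alpha$ through critical fluid models. The improvement as $\alpha\downarrow0$, together with the expansion $q^\alpha\approx1+\alpha\log q$, is what suggests MWM-$0^+$. Our theorem shows that throughput optimality, which holds for every $\alpha>0$, is lost in this limit. Section~\ref{sec:soft} uses the known principle that a bounded loss of weight preserves stability \citep{shahkopikare2002}.

\paragraph{Maximum-size matchings.}
With ties broken at random, maximum-size matching can be unstable \citep{mckeown1999}, even on a $2\times2$ switch \citep{keslassy2003}. Ties can also be broken well. Longest-port-first scheduling \citep{mekkittikul1998} and related node-weighted rules \citep{gupta2009} use the total backlog at each port and are throughput optimal. A counterexample for weights on individual queues must therefore exploit the difference between a long queue and a heavily backlogged port. We know of no earlier proof or disproof of throughput optimality for linear or logarithmic tie-breaking. The static problem of maximizing weight among maximum-size matchings of a random graph is studied by \citet{enriquez2026}.

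\paragraph{Oscillatory instability.}
Expanding oscillations are familiar in multiclass networks \citep{kumarseidman1990,rybkostolyar1992}, where routing moves work between stations. A switch has no routing, so the interaction has to come from the matching rule. The pattern that we implement is the three-dimensional spiral of \citet{bernard1991}; see also \citet{bramson2010}. Our contribution is to realize it inside a switch, in such a way that it maintains the conditions under which it operates.

\section{Cardinality-First Scheduling}\label{sec:model}

\subsection{The Model and the Main Result}

An $N\times N$ switch has one queue for each input--output pair. We regard queues as edges of the complete bipartite graph on the ports. In slot $t=0,1,\dots$ the arrivals $A(t)$ join the backlog $Q(t)$, and the scheduler then serves a matching $M(t)$ of nonempty queues:
\[
X(t)=Q(t)+A(t),\qquad Q_e(t+1)=X_e(t)-\mathbf 1\{e\in M(t)\}.
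\]
The \emph{load} of a port is the total arrival rate of its queues. We write $|Q|=\sum_eQ_e$.

\begin{definition}
Let $\varphi:\{1,2,\dots\}\to\mathbb R$ be strictly increasing. A scheduler is \emph{cardinality-first with weight $\varphi$} if $M(t)$ always has maximum cardinality and, subject to this, maximizes $\sum_{e\in M(t)}\varphi(X_e(t))$. Remaining ties may be broken by any rule, possibly randomized and history dependent, that does not see future arrivals.
\end{definition}

Only matchings of equal size are compared by weight, so we may normalize $\varphi(1)=0$.

\begin{theorem}[Instability of cardinality-first scheduling]\label{thm:main}
There exist $N$ and a probability law $\nu$ on $\{0,1\}^{N\times N}$, under which every port has load strictly below one, with the following property. Let the matrices $A(t)$ be i.i.d.\ with law $\nu$. Then, for every strictly increasing $\varphi$, every cardinality-first scheduler with weight $\varphi$, and every initial state,
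\[
|Q(t)|\to\infty\quad\text{almost surely},\qquad\text{and}\qquad
\mathbb P\Big(\liminf_{t\to\infty}\frac{|Q(t)|}{t}>0\Big)>0 .
\]
\end{theorem}

The theorem covers Algorithm~2 with unit costs and MWM-$0^+$. When the remaining ties are broken in a stationary Markov way, it says that every state of the chain is transient.

\begin{remark}[Scope]
The entries of $A(t)$ are dependent within a slot, and a port can receive two cells in one slot. The construction has $N=3\cdot10^9$ and load extremely close to one. We have chosen the constants to keep the proof short. The theorem makes no claim about the switch sizes and traffic simulated by \citet{barsot}.
\end{remark}

\subsection{The Mechanism}

The following observation rules out the simplest kind of counterexample.

\begin{proposition}[No straight-line divergence]\label{prop:line}
Let $\varphi(q)=q^\alpha$ with $\alpha>0$, and let the arrivals be i.i.d.\ and bounded, with all loads below one. Under a cardinality-first scheduler, almost surely, $Q(t)/t$ does not converge to a nonzero limit.
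\end{proposition}

The proof is given in Appendix~\ref{app}. Our oscillating example has three ingredients.

First, certain ports carry a load just below one and hold most of their backlog in two \emph{reserve queues}. The other queues at these ports, called \emph{main queues}, are kept shorter than the reserves at one of their ends. They lose ties, and are served only when cardinality forces it.

Second, a rare arrival pattern creates an augmenting path through several main queues. The path exists exactly when a chosen main queue is nonempty. If that queue is empty, two or three other main queues each gain a cell. These tests produce the spiral.

Third, the spiral replenishes the reserves. A port whose main queues are all waiting may idle, even when its total backlog is the largest in the switch. Its load is almost one, so it keeps the backlog it has gained. When its main queues are later drained, that backlog moves into its reserves.

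\section{The Switch and Its Arrivals}\label{sec:switch}

Throughout, type and class indices lie in $\mathbb Z_3$, and
\[
\delta=10^{-4},\qquad\eta=10^{-6},\qquad\theta=10^{-8},\qquad K=10^7 .
\]

\subsection{Ports and Queues}

A \emph{block} has $60$ inputs and $60$ outputs, called \emph{hosts}. On each side there are $20$ hosts of each of three types. For every ordered pair $j\ne k$, split the $400$ queues from the type-$j$ inputs to the type-$k$ outputs into two $10$-regular bipartite graphs. Assign one graph to class $j$ and the other to class $k$. These are the \emph{main queues}.

Take $K$ disjoint blocks. Let $E_j$ be the set of main queues of class $j$, and let $n=|E_j|=800K$. We use two properties.
\begin{enumerate}
\item[(P1)] Each main queue joins hosts of different types.
\item[(P2)] A host of type $j$ has $20$ queues in $E_j$ and $10$ in each of the other two classes.
\end{enumerate}

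Each host $h$ has two further ports $h'$ and $h''$ on the opposite side, called its \emph{satellites}. The queues $hh'$ and $hh''$ are its \emph{reserve queues}. Each satellite $z$ has its own port $\bar z$ on the side opposite to $z$, and the queue $z\bar z$ is the \emph{guard} of $z$. A \emph{link} is a queue $v'u'$, where $v$ is an output host and $u$ is an input host. Guards and links are called \emph{control queues}. In total there are $N=300K$ ports on each side.

\subsection{The Arrival Law}

Set
\[
p=\frac{\theta}{10^5n},\qquad\mu=\frac p{3n},\qquad s=\frac{\theta\mu}4,\qquad f=\frac{1-s-p-84\mu}2 ,
\]
so that $1/3<f<1/2$. Each slot is independently a \emph{feed} with probability $f$, a \emph{test} with probability $p$, and \emph{silent} otherwise. A silent slot has no arrivals. In a feed, every reserve queue receives one cell.

In a test, choose $j$ uniformly and choose the \emph{tested queue} $e_0$ uniformly from $E_j$. Independently, let $r=2$ with probability $0.9$ and $r=3$ with probability $0.1$, so that $\mathbb Er=2.1$. Choose \emph{targets} $e_1,\dots,e_r\in E_{j-1}$ uniformly, subject to $e_0,\dots,e_r$ lying in distinct blocks. Write $e_i=u_iv_i$, with $u_i$ the input. One cell arrives at each of the following queues:
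\begin{enumerate}
\item[(i)] the targets $e_1,\dots,e_r$, but not $e_0$;
\item[(ii)] the reserve queue $hh'$ of every host $h$ in the switch;
\item[(iii)] the links $v_{i-1}'u_i'$ for $1\le i\le r$, and the guards of $u_0'$ and $v_r'$;
\item[(iv)] the guards of $u_i''$ and $v_i''$ for $0\le i\le r$.
\end{enumerate}
A test brings $3r+4\le13$ control cells.

This defines $\nu$. Each main queue is tested with probability $\mu$ per slot and has arrival rate $2.1\mu$. A host therefore has load
\[
2f+p+40\cdot2.1\mu=1-s .
\]
A satellite has load at most $f+2p$, and a port $\bar z$ has load at most $p$. All loads are below one.

\section{Tests of Emptiness}\label{sec:tests}

Fix a cardinality-first scheduler, with $\varphi(1)=0$. Define
\[
\Psi(t)=2\sum_{e\text{ control}}Q_e(t)+\max_{h\text{ host}}\big(|Q_{hh'}(t)-Q_{hh''}(t)|-1\big)^+ .
\]
In this section we assume that $\Psi(0)=0$ and that only main and reserve queues are initially nonempty.

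\begin{definition}
A host $h$ \emph{protects} an incident main queue $e$ in slot $t$ if
\[
\min\{X_{hh'}(t),X_{hh''}(t)\}>X_e(t).
\]
A slot is \emph{protected} if every nonempty main queue is protected by at least one of its ends. A slot is \emph{calm} if no control queue is served.
\end{definition}

We analyze protected slots here. Section~\ref{sec:cycle} shows that protection persists.

\subsection{Service between Tests}

\begin{lemma}[Exchange]\label{lem:exchange}
If $h$ protects $e$ and some satellite of $h$ is not covered by a control queue of $M(t)$, then $e\notin M(t)$. In a protected calm slot, no main queue is served, and every host with a nonempty reserve queue serves a longest one.
\end{lemma}

\begin{proof}
If $e\in M(t)$, that satellite is uncovered. Replacing $e$ by the reserve queue leading to it preserves the size and increases the weight, a contradiction. In a protected calm slot this excludes every main queue. Each host then chooses between its reserve queues without competition.
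\end{proof}

Let $W(0)=0$ and
\[
W(t+1)=\big(W(t)+27\cdot\mathbf 1\{t\text{ is a test}\}-\mathbf 1\{t\text{ is a feed}\}\big)^+ .
\]
This is a stable single-server queue that depends only on the arrivals.

\begin{lemma}[Recovery]\label{lem:recovery}
If all slots before $t$ are protected, then $\Psi(t)\le W(t)$.
\end{lemma}

\begin{proof}
Arrivals raise $\Psi$ by at most $2\cdot13+1=27$ in a test, and leave it unchanged otherwise. It remains to show that service never raises $\Psi$, and lowers it in a feed whenever it is positive.

If the slot is not calm, service lowers the first term of $\Psi$ by at least two and raises the second by at most one. If the slot is calm, Lemma~\ref{lem:exchange} shows that the second term falls by one if it is positive, and otherwise remains zero. So it suffices to show that no control cell is present in a calm feed.

Suppose one is. Each end of its queue is either uncovered or a satellite matched to its host. In the latter case the host can be moved to its other satellite, which is uncovered and whose reserve queue has just received a cell. The control queue can then be added to the matching, contradicting maximum cardinality.
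\end{proof}

\subsection{Conditional Service}

\begin{lemma}[Outcome of a test]\label{lem:test}
Let slot $t$ be a protected test with $\Psi(t)=0$.
\begin{enumerate}
\item[(i)] If $Q_{e_0}(t)>0$, the main queues served in slot $t$ are exactly $e_0,e_1,\dots,e_r$.
\item[(ii)] If $Q_{e_0}(t)=0$, no main queue is served in slot $t$.
\end{enumerate}
In both cases, no main queue is served in any later protected slot before the next test.
\end{lemma}

\begin{proof}
Call the hosts $u_i,v_i$, $0\le i\le r$, \emph{involved}. Since $\Psi(t)=0$, every nonempty control queue holds one cell and has weight zero. Moreover, the test adds a cell to $hh'$ and none to $hh''$, so
\begin{equation}\label{eq:prime}
X_{hh'}(t)\ge\max\{1,X_{hh''}(t)\}\qquad\text{for every host }h.
\end{equation}

\emph{Step 1 (reduction to a tree).} Suppose that a main queue $e=hk$ is served and $k$ is not involved. There are no control cells at the satellites of $k$, so Lemma~\ref{lem:exchange} shows that $k$ does not protect $e$. Hence $h$ does. Remove $e$ from the matching, together with the control queue covering $h'$ if there is one, and add $hh'$ and $kk'$. The size does not decrease and the weight increases, a contradiction.

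The queues $e_i$ lie in distinct blocks, so they are the only main queues with two involved ends. Let $\mathcal T$ be the tree consisting of the path
\[
\overline{u_0'},\ u_0',\ u_0,\ v_0,\ v_0',\ u_1',\ u_1,\ v_1,\ v_1',\ \dots,\ u_r',\ u_r,\ v_r,\ v_r',\ \overline{v_r'}
\]
and a branch $h,\ h'',\ \overline{h''}$ at each involved host $h$. Every served queue that meets $\mathcal T$ belongs to $\mathcal T$. The restriction of $M(t)$ to $\mathcal T$ is therefore optimal, first in size and then in weight, among matchings of the nonempty queues of $\mathcal T$.

\emph{Step 2 (the tested queue is nonempty).} The queues $e_0,\dots,e_r$ and the $3r+4$ nonempty control queues form a perfect matching of $\mathcal T$, of size $4r+5$. A tree has at most one perfect matching, so this one is served. This proves (i).

\emph{Step 3 (the tested queue is empty).} The perfect matching is now unavailable. Let $M_0$ consist of $hh'$ and the guard of $h''$, for every involved host $h$. It has size $4r+4$, which is the maximum, and weight $\sum_{h\text{ involved}}\varphi(X_{hh'})$.

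In any other matching of $\mathcal T$, charge the weight of a reserve queue to its host, and the weight of a main queue to an end that protects it. Each host $h$ is charged at most once. By~\eqref{eq:prime} its charge is at most $\varphi(X_{hh'})$, and the inequality is strict if the charge comes from a main queue. Thus a matching that contains a main queue is strictly lighter than $M_0$. This proves (ii).

\emph{Step 4 (the following slots).} We claim that, after slot $t$, every host has a satellite at which no control cell remains. Only involved hosts need checking, and each of their satellites received exactly one control cell. Suppose that neither of the two cells at $h'$ and $h''$ was served. Then $h''$ was matched to $h$, since otherwise its guard could be added. Hence $h'$ was uncovered. Replacing $hh''$ by $hh'$ and the guard of $h''$ gives a larger matching, a contradiction. The claim stays true until the next test, and Lemma~\ref{lem:exchange} gives the last assertion.
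\end{proof}

\subsection{The Dynamics of the Main Queues}

Each target receives one cell in its test. In the setting of Lemma~\ref{lem:test}, the net change of a main queue $e$ is therefore
\[
\xi_e(t)=-\mathbf 1\{e=e_0,\ Q_{e_0}(t)>0\}+\mathbf 1\{e\in\{e_1,\dots,e_r\},\ Q_{e_0}(t)=0\}.
\]
Define $\xi_e(t)$ by this formula in every test, and set $\xi_e(t)=0$ in other slots. Let
\[
Y_e(t)=\mu\,\#\{0\le k<t:\ Q_e(k)=0\}.
\]
For $e\in E_j$, let $Y^{(e)}(t)$ be the average of $Y_{\tilde e}(t)$ over the queues $\tilde e\in E_{j+1}$ outside the block of $e$. There are $n(1-1/K)$ such queues. When one of them is tested, $e$ is a target with probability $2.1/(n(1-1/K))$. Hence
\begin{equation}\label{eq:martingale}
\sum_{k<t}\xi_e(k)=-\mu t+Y_e(t)+2.1\,Y^{(e)}(t)+Z_e(t),
\end{equation}
where $Z_e$ is a martingale with $Z_e(0)=0$ and increments bounded by $2$.

A \emph{busy period} begins with a test at a time when $W=0$ and ends when $W$ returns to zero. Call it \emph{crowded} if it contains more than one test. Let $B(t)$ count the tests before time $t$ that belong to crowded busy periods.

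\begin{lemma}[Overlapping tests]\label{lem:overlap}
If all slots before $t$ are protected, then for every main queue $e$,
\[
\Big|Q_e(t)-Q_e(0)-\sum_{k<t}\xi_e(k)\Big|\le15B(t).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:recovery}, there are no control cells outside busy periods. Those slots are calm, so the main queues do not change. In a busy period with one test, Lemma~\ref{lem:test} shows that the change is exactly $\xi_e$. In a crowded period, $e$ can be served only in slots that are not calm, and each such slot removes a control cell. Each test of such a period thus accounts for at most $13$ services of $e$, one arrival to $e$, and one term $\xi_e$.
\end{proof}

Let $S_h(t)$ be the number of cells that arrive at host $h$ before time $t$. For $\ell_0>0$, let $\Omega(\ell_0)$ be the event that
\begin{equation}\label{eq:good}
|Z_e(t)|+15B(t)+W(t)+|S_h(t)-t|\le\theta(\ell_0+\mu t)
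\end{equation}
for all $t\ge0$, all main queues $e$ and all hosts $h$.

\begin{lemma}[Fluctuations]\label{lem:good}
There is $L\ge10^6$ such that $\mathbb P(\Omega(\ell_0))\ge1/2$ for all $\ell_0\ge L$, whatever the scheduler and the initial state.
\end{lemma}

\begin{proof}
Each test adds $27$ units to $W$. The number of tests that occur while one unit waits for a feed has mean $p/f\le3p$. The number $J$ of tests in a busy period is therefore the total size of a branching process with mean offspring at most $81p$. Consequently
\[
\mathbb E[J\mathbf 1\{J\ge2\}]\le2\,\mathbb E[J-1]\le\frac{162p}{1-81p}\le200p .
\]
Busy periods begin at rate at most $p$, so the renewal--reward theorem gives $\limsup B(t)/t\le200p^2$ almost surely. Also $W(t)/t\to0$ and $|S_h(t)-t|/t\to s$. Our constants satisfy $3000p^2+s\le\theta\mu/2$. Hence
\[
\sup_{t,h}\Big(15B(t)+W(t)+|S_h(t)-t|-\tfrac34\theta\mu t\Big)
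\]
is almost surely finite, and it depends only on the arrivals. It is at most $3\theta\ell_0/4$ with probability tending to one as $\ell_0\to\infty$.

By Azuma's inequality, the probability that $|Z_e(t)|>\theta(\ell_0+\mu t)/4$ for some $e$ and $t$ is at most
\[
6n\sum_{t\ge1}\exp\Big(-\frac{\theta^2(\ell_0+\mu t)^2}{128\,t}\Big).
\]
This tends to zero as $\ell_0\to\infty$, by dominated convergence.
\end{proof}

\section{The Expanding Cycle}\label{sec:cycle}

Equation~\eqref{eq:martingale} suggests the following motion. While $E_0$ is nonempty, $E_2$ stays empty. Tests of $E_2$ then fill $E_1$ at net rate $1.1\mu$. Since $E_1$ is nonempty, $E_0$ drains at rate $\mu$. When $E_0$ is exhausted the roles rotate, at a scale $1.1$ times as large. We now prove this and verify protection along the way.

\subsection{One Phase}

Let $R_h=\sum_{e\ni h}Q_e$ be the total backlog at host $h$.

\begin{definition}\label{def:state}
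A state has \emph{class $j$ and scale $\ell$} if:
\begin{enumerate}
\item[(i)] $\ell\le Q_e\le(1+\delta)\ell$ for $e\in E_j$, and $Q_e\le\delta\ell$ for every other main queue;
\item[(ii)] $R_h\ge16\ell$ for hosts of type $j+1$, and $R_h\ge17.9\ell$ for hosts of type $j+2$.
\end{enumerate}
\end{definition}

By (P2), hosts of type $j$ then have $R_h\ge20\ell$.

\begin{lemma}[One phase]\label{lem:phase}
Assume the initial conditions of Section~\ref{sec:tests}, let $\ell\ge\ell_0\ge10^6$, and work on $\Omega(\ell_0)$. Suppose that all slots before $t_0$ are protected, that $\mu t_0\le12\ell$, and that $Q(t_0)$ has class $j$ and scale $\ell$. Then there are $t_1>t_0$ and $\ell'\in[1.09\ell,1.11\ell]$ such that all slots before $t_1$ are protected, $\mu t_1\le12\ell'$, and $Q(t_1)$ has class $j+1$ and scale $\ell'$. Moreover, $|Q(t)|\ge\mu t$ for $t_0\le t\le t_1$.
\end{lemma}

\begin{proof}
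Take $j=0$, and rescale by
\[
\tau=\frac{\mu(t-t_0)}\ell,\qquad x_e(\tau)=\frac{Q_e(t)}\ell,\qquad y_e(\tau)=\frac{Y_e(t)-Y_e(t_0)}\ell\in[0,\tau].
\]
Let $\bar y_k$ be the average of $y_e$ over $E_k$. Let $t_1$ be the first $t\ge t_0$ at which $Q_e(t)=0$ for some $e\in E_0$, or slot $t$ is unprotected, or $\tau>1.005$. Write $T\le1.01$ for its rescaled value. All slots before $t_1$ are protected. We derive estimates on $[0,T]$ and then exclude the last two alternatives. The notation $a=b\pm c$ means $|a-b|\le c$.

\emph{Step 1 (the reflected equation).} For $t\le t_1$ we have $\mu t\le13.01\ell$. The right side of~\eqref{eq:good} is thus at most $15\theta\ell=0.15\eta\ell$. Replacing an average of the $y_e$ over $K-1$ blocks by the average over all blocks changes it by at most $\tau/K$, and $2.1\tau/K\le0.3\eta$. Therefore~\eqref{eq:martingale} and Lemma~\ref{lem:overlap}, applied at $t_0$ and $t$, give
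\begin{equation}\label{eq:reflected}
x_e(\tau)=a_e(\tau)+y_e(\tau)\pm\eta,\qquad a_e(\tau):=x_e(0)-\tau+2.1\,\bar y_{k+1}(\tau),\qquad e\in E_k .
\end{equation}
It follows that
\begin{equation}\label{eq:skorokhod}
y_e(\tau)=\max_{\sigma\le\tau}\big(-a_e(\sigma)\big)^+\pm2\eta .
\end{equation}
The lower bound holds because $x_e\ge0$ and $y_e$ is nonnegative and nondecreasing. For the upper bound, suppose $y_e(\tau)>0$, and let $\sigma$ be the last time before $\tau$ with $x_e(\sigma)=0$. Then $y_e(\tau)=y_e(\sigma)+\mu/\ell\le-a_e(\sigma)+2\eta$.

\emph{Step 2 (the three classes).} We have $\bar y_0=0$ on $[0,T]$. For $e\in E_2$, equations~\eqref{eq:reflected} and~\eqref{eq:skorokhod} give
\begin{equation}\label{eq:E2}
x_e(\tau)\le(\delta-\tau)^++3\eta,\qquad\tau-2\delta\le y_e(\tau)\le\tau .
\end{equation}

Next put $b(\tau)=2.1\,\bar y_2(\tau)-\tau$ and $m(\tau)=\max_{\sigma\le\tau}(-b(\sigma))$. Then $1.1\tau-4.2\delta\le b(\tau)\le1.1\tau$ and $0\le m(\tau)\le4.2\delta$. For $e\in E_1$ we obtain
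\begin{equation}\label{eq:E1}
x_e(\tau)=\max\{x_e(0),m(\tau)\}+b(\tau)\pm3\eta,\qquad y_e(\tau)\le5\delta .
\end{equation}
In particular $x_e(\tau)=1.1\tau\pm5\delta$ on $E_1$, and any two of these values differ by at most $\delta+6\eta$.

For $e\in E_0$ we have $y_e=0$ and $2.1\,\bar y_1\le10.5\delta$, so
\begin{equation}\label{eq:E0}
1-\tau-\eta\le x_e(\tau)\le1-\tau+12\delta .
\end{equation}
By~\eqref{eq:reflected}, any two of these values differ by at most $\delta+2\eta$. Since $x_e\ge0$, we get $T\le1+12\delta<1.005$. This excludes the third alternative.

\emph{Step 3 (protection).} A host serves at most one cell per slot. Hence~\eqref{eq:good} gives
\begin{equation}\label{eq:stock}
R_h(t)\ge R_h(t_0)-\eta\ell,\qquad t_0\le t\le t_1 .
\end{equation}
By Step 2, the rescaled main queues of classes $0$, $1$ and $2$ exceed $1-\tau$, $1.1\tau$ and $0$, respectively, by at most $12\delta$. Subtract them from~\eqref{eq:stock}, using (P2) and $40\cdot12\delta+\eta<0.1$. The sum of the two reserve queues of a host, divided by $\ell$, is at least
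\[
\begin{aligned}
&\text{type }0:& 20-20(1-\tau)-11\tau-0.1&=9\tau-0.1,\\
&\text{type }1:& 16-10(1-\tau)-22\tau-0.1&=5.9-12\tau,\\
&\text{type }2:&\quad 17.9-10(1-\tau)-11\tau-0.1&=7.8-\tau .
\end{aligned}
\]
The third bound always exceeds $2.3$. The second is at least $2.3$ when $\tau\le0.3$, and the first is at least $2.3$ when $\tau\ge0.3$. At each time, then, hosts of at least two types have reserves totalling at least $2.3\ell$. By (P1), every main queue has such a host as an end.

By Lemma~\ref{lem:recovery} and~\eqref{eq:good}, the two reserve queues of this host differ by at most $\eta\ell+1$. Each therefore holds at least $1.14\ell$ cells. Every main queue holds at most $1.12\ell$ cells, even after the arrivals of slot $t$. Thus every slot in $[t_0,t_1]$ is protected, which excludes the second alternative.

\emph{Step 4 (the new state).} Some queue of $E_0$ is empty at $t_1$, so~\eqref{eq:E0} gives $1-\eta\le T\le1+12\delta$. Set $\ell'=\min_{e\in E_1}Q_e(t_1)$. Step 2 gives $1.09\ell\le\ell'\le1.11\ell$.

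Observe that $(\delta+6\eta)\ell=1.06\,\delta\ell\le\delta\ell'$. The bounds on the differences within $E_1$ and within $E_0$, together with~\eqref{eq:E2}, now give condition (i) of Definition~\ref{def:state} for class $1$ and scale $\ell'$. For condition (ii), inequality~\eqref{eq:stock} gives
\[
R_h(t_1)\ge(17.9-\eta)\ell\ge16\ell'\quad\text{for type }2,\qquad
R_h(t_1)\ge(20-\eta)\ell\ge17.9\ell'\quad\text{for type }0 .
\]
Finally, $\mu t_1\le13.01\ell\le12\ell'$. A host of type $0$ shows that $|Q(t)|\ge19\ell\ge\mu t$ throughout the phase.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $\ell_0\ge L$. We first give a finite arrival sequence that leads from any state with $|Q|\le m$ to a state of class $0$ and scale $\ell_0$, under every cardinality-first scheduler.

Begin with $m$ silent slots, which empty the switch. Continue with $20\ell_0$ feeds. In each of them a host receives two cells and serves a longest reserve queue. Afterwards $\Psi=0$, and every host has $20\ell_0$ cells in reserve.

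Since $K$ is even, $E_0$ can be partitioned into pairs whose members lie in different blocks. For each pair, repeat the following $\ell_0$ times: a test with this pair as targets and a queue of $E_1$ in a third block as tested queue, followed by $27$ feeds. Each host receives a reserve cell in each of these slots, so its total reserve does not decrease. By induction and Lemma~\ref{lem:recovery}, its two reserve queues differ by at most $28$. They are therefore longer than every main queue, since main queues never exceed $\ell_0$. All these slots are thus protected, and Lemma~\ref{lem:test}(ii) applies to every test. At the end $Q_e=\ell_0$ on $E_0$, the other main queues are empty, $\Psi=0$, and $R_h\ge20\ell_0$ for all hosts. This state has class $0$ and scale $\ell_0$.

Restart time at this state. By Lemma~\ref{lem:good}, the event $\Omega(\ell_0)$ has conditional probability at least $1/2$. On this event Lemma~\ref{lem:phase} applies with $t_0=0$, and then to every subsequent phase. It gives $|Q(t)|\ge\mu t$ for all $t$.

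Let $D$ be the event $\{\liminf_t|Q(t)|/t\ge\mu\}$, and let $\mathcal F_t$ be the history before slot $t$. We have shown that for each $m$ there is $c_m>0$ such that
\[
\mathbb P(D\mid\mathcal F_t)\ge c_m\qquad\text{on }\{|Q(t)|\le m\}.
\]
Taking $t=0$ gives $\mathbb P(D)>0$. By L\'evy's zero--one law, $\mathbb P(D\mid\mathcal F_t)\to0$ almost surely off $D$. Off $D$, therefore, each set $\{|Q|\le m\}$ is visited only finitely often. The same is plainly true on $D$, so $|Q(t)|\to\infty$ almost surely.
\end{proof}

\section{Softening the Cardinality Rule}\label{sec:soft}

Let $c_{ij}>0$ be holding costs. For a permutation $\sigma$, let $\mathrm{card}_\sigma(X)$ be the number of nonempty queues $(i,\sigma(i))$, and let $w_\sigma(X)=\sum_ic_{i\sigma(i)}X_{i\sigma(i)}$. The reference control of \citet{barsot} draws a permutation with probability
\begin{equation}\label{eq:soft}
r(\sigma\mid X)\ \propto\ \exp\big(\kappa\,\mathrm{card}_\sigma(X)+\beta\,w_\sigma(X)\big),\qquad\kappa\ge0,\quad\beta>0,
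\end{equation}
and serves its nonempty queues. Part (i) below is a standard drift bound, and it confirms the stability that they observed. Part (ii) shows that no such bound can be uniform in the parameters.

\begin{proposition}[The softened rule]\label{prop:soft}\mbox{}
\begin{enumerate}
\item[(i)] Let the matrices $A(t)\in\{0,1\}^{N\times N}$ be i.i.d., with all loads at most $\rho<1$. Under~\eqref{eq:soft}, the chain has a unique stationary law $\pi_{\kappa,\beta}$, and
\[
\mathbb E_{\pi_{\kappa,\beta}}\sum_ec_eQ_e\le\frac N{1-\rho}\Big(N\max_ec_e+\frac{\kappa N+\log N!}\beta\Big).
\]
\item[(ii)] For the switch and arrivals of Theorem~\ref{thm:main}, with unit costs, $\pi_{\kappa,\beta}(|Q|\le m)\to0$ for every $m$ as $\beta\to\infty$ and $\kappa/\beta\to\infty$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app}.

\section{Discussion and Conclusion}\label{sec:end}

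Under arrivals that may be correlated across queues, no strictly increasing weight on individual queue lengths makes maximum-size scheduling throughput optimal. The construction uses both halves of the rule. Cardinality lets a few newly arrived cells dictate the service of queues of any length. The weights let a port with a large total backlog idle, provided that this backlog is spread over many queues. Changing either half restores stability: one can give cardinality a finite reward, as in~\eqref{eq:soft}, or break ties by port backlogs.

For the BAR-SOT method, this means that the stability guarantee for the reference control comes from its softening. It is not inherited from the heuristic that the reference approximates. Our result concerns sharpening the reference, and does not explain the separate instability that \citet{barsot} observed when sharpening a learned dual.

Two questions remain. The first is whether instability can occur with arrivals that are independent across queues. Our tests need their control cells to arrive together, because some incomplete patterns force service without testing anything. The second is the smallest switch size, and the smallest load, at which a cardinality-first scheduler can be unstable.

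\appendix
\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Here we use the weights $q^\alpha$ without normalization. First we show that $M(t)$ covers any port $v$ that is covered by all maximum-weight matchings. Suppose it does not. Take a maximum-weight matching $M^*$ of nonempty queues, and consider the path in $M(t)\triangle M^*$ that starts at $v$. It has even length, since otherwise it would augment $M(t)$. Exchanging along this path preserves both sizes. The optimality of both matchings then forces its two alternating halves to have equal weight. Exchanging $M^*$ along the path gives a maximum-weight matching that misses $v$, a contradiction.

Now take a sample path on which the arrivals obey the strong law, and suppose that $Q(t)/t\to q\ne0$. The dual of the maximum-weight matching problem with weights $q_e^\alpha$ has an optimal solution with a positive price at some port $v$. By complementary slackness, every optimal matching covers $v$ by an edge of positive weight. There are finitely many matchings, so for all large $t$ every maximum-weight matching for $X(t)$ also covers $v$. Thus $v$ is served in every sufficiently late slot. Its backlog divided by $t$ converges to its load minus one, which is negative. This is impossible.
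\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
\emph{(i)} Let $w^*=\max_\sigma w_\sigma$, $\bar c=\max_ec_e$ and $b=(\kappa N+\log N!)/\beta$. The Gibbs variational principle gives $\mathbb E[w_\sigma(X)\mid X]\ge w^*(X)-b$. Put $V(Q)=\sum_ec_eQ_e^2$. Expanding the squares gives
\[
V(Q(t+1))-V(Q(t))\le2\sum_ec_eQ_eA_e+\sum_ec_eA_e-2w_\sigma(X)+N\bar c .
\]
By Birkhoff's theorem, $\sum_ec_eQ_e\,\mathbb EA_e\le\rho\,w^*(Q)$. Also $w^*(X)\ge w^*(Q)\ge N^{-1}\sum_ec_eQ_e$. The conditional drift of $V$ is therefore at most
\[
-\frac{2(1-\rho)}N\sum_ec_eQ_e+2b+2N\bar c .
\]
Foster's criterion gives a stationary law, and the drift inequality gives the stated bound for every stationary law.

For uniqueness, it suffices to show that any two states lead to a common state. Every permutation has positive probability in every state. Since $\rho<1$, there is a finite sequence of arrival matrices of positive probability in which each port receives fewer cells than there are slots. Repeat this sequence often enough. By K\"onig's edge-colouring theorem, we can then choose one permutation per slot so that every queue is offered more services than it receives cells. Repeating this block of arrivals and permutations makes each queue hit zero, from either initial state. The queue recursion is monotone in the initial state, so the two trajectories agree from then on.

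\emph{(ii)} In the stated limit, the transition probabilities converge pointwise to those of a chain $P$ that draws uniformly among the permutations maximizing $(\mathrm{card}_\sigma,w_\sigma)$ lexicographically. This is a cardinality-first scheduler with $\varphi(q)=q$. By Theorem~\ref{thm:main}, every state of $P$ is transient.

Let $\pi$ be any pointwise subsequential limit of $\pi_{\kappa,\beta}$. It has mass at most one, and Fatou's lemma gives $\pi\ge\pi P$. Both sides have the same mass, so $\pi=\pi P$. A chain whose states are all transient has no nonzero finite invariant measure. Hence $\pi=0$, and the claim follows because $\{|Q|\le m\}$ is finite.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bernard and El~Kharroubi(1991)]{bernard1991}
A.~Bernard and A.~El~Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\mathbb R^n$. \emph{Stochastics and Stochastics Reports}, 34:149--167, 1991.

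\bibitem[Bramson et~al.(2010)]{bramson2010}
M.~Bramson, J.~G. Dai, and J.~M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. \emph{Annals of Applied Probability}, 20:753--783, 2010.

\bibitem[Dai and Prabhakar(2000)]{daiprabhakar2000}
J.~G. Dai and B.~Prabhakar. The throughput of data switches with and without speedup. In \emph{Proceedings of IEEE INFOCOM}, 2000.

\bibitem[Enriquez et~al.(2026)]{enriquez2026}
N.~Enriquez, M.~Liu, L.~M\'enard, and V.~Perchet. Optimal matching under size priority. arXiv:2601.20502, 2026.

\bibitem[Gupta et~al.(2009)]{gupta2009}
G.~R. Gupta, S.~Sanghavi, and N.~B. Shroff. Node weighted scheduling. In \emph{Proceedings of ACM SIGMETRICS}, 2009.

\bibitem[Keslassy et~al.(2003)]{keslassy2003}
I.~Keslassy, R.~Zhang-Shen, and N.~McKeown. Maximum size matching is unstable for any packet switch. \emph{IEEE Communications Letters}, 7:496--498, 2003.

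\bibitem[Kumar and Seidman(1990)]{kumarseidman1990}
P.~R. Kumar and T.~I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. \emph{IEEE Transactions on Automatic Control}, 35:289--298, 1990.

\bibitem[Lu et~al.(2025)]{lu2025}
Y.~Lu et~al. On optimal weighted-delay scheduling in input-queued switches, 2025. Algorithm~2 is used here as described by \citet{barsot}.

\bibitem[McKeown et~al.(1999)]{mckeown1999}
N.~McKeown, A.~Mekkittikul, V.~Anantharam, and J.~Walrand. Achieving 100\% throughput in an input-queued switch. \emph{IEEE Transactions on Communications}, 47:1260--1267, 1999.

\bibitem[Mekkittikul and McKeown(1998)]{mekkittikul1998}
A.~Mekkittikul and N.~McKeown. A practical scheduling algorithm to achieve 100\% throughput in input-queued switches. In \emph{Proceedings of IEEE INFOCOM}, 1998.

\bibitem[Rybko and Stolyar(1992)]{rybkostolyar1992}
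A.~N. Rybko and A.~L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems of Information Transmission}, 28:199--220, 1992.

\bibitem[Shah and Kopikare(2002)]{shahkopikare2002}
D.~Shah and M.~Kopikare. Delay bounds for approximate maximum weight matching algorithms for input queued switches. In \emph{Proceedings of IEEE INFOCOM}, 2002.

\bibitem[Shah and Wischik(2006)]{shahwischik2006}
D.~Shah and D.~Wischik. Optimal scheduling algorithms for input-queued switches. In \emph{Proceedings of IEEE INFOCOM}, 2006.

\bibitem[Shah and Wischik(2012)]{shahwischik2012}
D.~Shah and D.~Wischik. Switched networks with maximum weight policies: fluid approximation and multiplicative state space collapse. \emph{Annals of Applied Probability}, 22:70--127, 2012.

\bibitem[Srinivasan et~al.(2026)]{barsot}
S.~Srinivasan, B.~M. Turkay, and H.~Honnappa. The BAR-SOT method: long-term average cost control as stochastic optimal self-transport. arXiv:2609.17966, 2026.

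\bibitem[Tassiulas and Ephremides(1992)]{tassiulas1992}
L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37:1936--1948, 1992.

\end{thebibliography}

\end{document}
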